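\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HK}{\textnormal{HK}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\hp}{\tfrac{\pi}{2}}
\DeclareMathOperator{\Cos}{Cos}
\DeclareMathOperator{\spt}{spt}

\title{Discrete and diffuse phases of the\\ Hellinger--Kantorovich barycenter tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
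The Hellinger--Kantorovich barycenter between Dirac measures with density $\rho$ depends on a length scale $\kappa$ and has been proposed as a clustering of $\rho$. For positive $C^3$ densities on a compact interval we determine its Lebesgue decomposition as $\kappa\to0$. There is no singular continuous part, and after normalization the atomic and the absolutely continuous part converge to $f_*$ and $f-f_*$, where $f=\rho^2$ and $f_*$ is the convex envelope of $f$ in the coordinate $\int f$. At all small scales the barycenter of such a density is finitely supported if $\log\rho$ is affine or has positive second derivative, and it has a diffuse part if $\log\rho$ is not convex. For Gaussian mixtures on the line the normalized barycenter converges to $\rho^2$ in total variation. In dimension $d\ge2$ we show for every bounded density that $O(\kappa^{-d})$ atoms can carry only a vanishing fraction of the mass, and for Gaussian mixtures that the barycenter is locally equidistributed down to every power of $\kappa$.
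\end{abstract}

\section{Introduction}
\subsection{Overview}

\paragraph{Hellinger--Kantorovich barycenters.}
The Hellinger--Kantorovich distance \cite{CPSV,KMV,LMS} compares non-negative measures by combining transport with creation and destruction of mass. The balance between the two is set by a length $\kappa>0$, and we write $\HK_\kappa$ for the resulting metric. Barycenters in the sense of Agueh and Carlier \cite{AC} were introduced for this metric by Chung and Phung \cite{CP} and by Friesecke, Matthes and Schmitzer \cite{FMS}. The latter authors discovered that the barycenter of finitely many Dirac measures merges nearby points into single atoms and keeps distant points apart. They named the family of barycenters at all scales the \emph{barycenter tree}, and used it to detect the components of a Gaussian mixture from a sample.

\paragraph{Discrete or diffuse?}
Whether the tree is a clustering of the underlying distribution, and not only of a sample, is a question about the problem
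\begin{equation}\label{eq:problem}
\min_{\nu\ge0}\ \int_{\R^d}\HK_\kappa(\delta_x,\nu)^2\,\rho(x)\diff x
\end{equation}
for a probability density $\rho$. The conclusion of \cite{FMS} asks for the structure of the tree, and whether minimizers of \eqref{eq:problem} can be finitely supported. Since mass travels at most the distance $\kappa\pi/2$, one might expect that a minimizer quantizes $\rho$ with about $\kappa^{-d}$ atoms. We show that this picture is false for every bounded density if $d\ge2$. For smooth positive densities on an interval we find an explicit law for the amount of mass in atoms.

\paragraph{Outline and contribution.}
Section \ref{sec:reminder} recalls the optimality conditions for \eqref{eq:problem}. We denote by $\nu_\kappa$ an arbitrary minimizer, divided by a fixed multiple of $\kappa^d$. It converges weakly to $f:=\rho^2$ as $\kappa\to0$, which says nothing about its discreteness.

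Sections \ref{sec:chains} and \ref{sec:decomposition} lead to the main result, Theorem \ref{thm:main}. Let $\rho$ be positive and $C^3$ on a compact interval and zero outside. Regard $f$ as a function of the coordinate $z(\xi)=\int_{-\infty}^\xi f$, and let $f_*$ be its convex envelope in this coordinate. Then for small $\kappa$
\begin{equation}\label{eq:law}
\nu_\kappa=\nu_\kappa^{\rm at}+g_\kappa\diff\xi,\qquad
\nu_\kappa^{\rm at}\rightharpoonup f_*\diff\xi,\qquad
g_\kappa\to f-f_*\ \text{ in }L^\infty,
\end{equation}
where $\nu_\kappa^{\rm at}$ is purely atomic. So the proportion of the two `phases' at a point is given by a common tangent construction. It depends on the density far away, although the interaction range tends to zero. If instead $\rho$ is bounded and continuous on all of $\R$, and $C^3$ where it is positive, then $\nu_\kappa\to f$ in total variation (Theorem \ref{thm:line}). For a Gaussian mixture on the line, the model case of \cite{FMS}, almost all mass therefore ends up in a single connected component of the support.

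Section \ref{sec:finite} treats finite support, again for positive $C^3$ densities on a compact interval. If $\log\rho$ is affine, for instance for the uniform distribution, there is a finitely supported barycenter at every scale. If $(\log\rho)''>0$, all barycenters at small scales are finitely supported. If $\log\rho$ is not convex, none of them is (Theorem \ref{thm:finite}).

These results have a common source. The kernel of the problem is a trigonometric B-spline \cite{Schoenberg}, so a third-order differential operator turns convolution with it into a finite difference. Where the dual constraint is active, the barycenter then solves a discrete Dirichlet problem along progressions of step $\pi\kappa$, and $z$ is the harmonic coordinate of this problem. The main difficulty is to show that the constraint is exactly active on intervals of macroscopic length (Proposition \ref{prop:melt}).

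Section \ref{sec:higher} concerns higher dimensions, where we do not determine the Lebesgue decomposition. For $d\ge2$ and bounded $\rho$, any $O(\kappa^{-d})$ balls of radius $o(\kappa)$ carry a vanishing fraction of the mass (Theorem \ref{thm:nocluster}). For a class of smooth densities containing all Gaussian mixtures, $\nu_\kappa$ has asymptotic density $f$ on balls of radius $\kappa^N$, for every $N$ (Theorem \ref{thm:equi}).

\paragraph{Relation to \cite{BMS} and other work.}
The closest earlier work is by Bonafini, Minevich and Schmitzer \cite{BMS}, who studied \eqref{eq:problem} on compact domains. They proved existence, stability, duality and optimality conditions, and estimated the mass and local density of minimizers as $\kappa\to0$. They also gave particular examples without discrete minimizers, and observed numerically that the tree is not a successive merging of clusters. We claim no novelty for Section \ref{sec:reminder}, which is in substance due to them. To our knowledge, neither the law \eqref{eq:law} nor a criterion on the shape of $\rho$ for finite support was known.

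Discreteness of optimal measures is classical in information theory \cite{Rose,Smith}, where it follows from analyticity of the kernel. The present kernel is not $C^2$. On the line the dual problem resembles a control problem with a third-order state constraint, for which contact points may accumulate \cite{Robbins}. The proof of Proposition \ref{prop:melt} adapts the energy method for dead cores \cite{ADS} to a non-local operator.

\subsection{Notation and preliminaries}
\begin{itemize}
\item $\rho$ is a bounded probability density on $\R^d$, and $f=\rho^2$. A Gaussian mixture is a finite convex combination of non-degenerate Gaussian densities.
\item $\|\mu\|$ is the total variation of a measure, and $B_r$ is the open ball of radius $r$ around $0$. We write $t_\pm=\max\{\pm t,0\}$.
\item $\Cos t=\cos(\min\{|t|,\hp\})$, $c_d=\int_{\R^d}\Cos^2|x|\diff x$, $k(x)=c_d^{-1}\Cos^2|x|$ and $k_\kappa=\kappa^{-d}k(\cdot/\kappa)$. Note that $c_1=\hp$.
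\item Constants $c,C>0$ may depend on $\rho$, but not on $\kappa$ or on the choice of the minimizer. The same holds for the symbols $O$ and $o$, which refer to $\kappa\to0$ unless stated otherwise.
\item A function on a bounded interval is \emph{regular} if it is $C^{1,1}$ and its second derivative has bounded variation. We use the right-continuous version of the second derivative. Products of regular functions, and their compositions with smooth functions, are regular.
\item $L=\frac\pi4(\partial^3+4\partial)$. This operator is formally skew-adjoint and maps regular functions to measures.
\end{itemize}
If $\varphi$ is regular to the right of $s_0$, and $\varphi,\varphi',\varphi''$ have right limit $0$ at $s_0$, then
\begin{equation}\label{eq:duhamel}
\varphi(s)=\frac2\pi\int_{(s_0,s)}\sin^2(s-t)\diff(L\varphi)(t).
\end{equation}
We also use the following special case of \cite[Proposition 3.92]{AFP}.

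\begin{lemma}\label{lem:BV}
Let $\varphi$ have bounded variation on an open interval. If $\varphi$ is continuous and equal to zero at every point of a Borel set $A$, then $|\varphi'|(A)=0$.
\end{lemma}

\section{Reminder: HK barycenter between a continuum of Dirac measures}\label{sec:reminder}

The static formulation of the distance \cite{LMS} and the Cauchy--Schwarz inequality give the known formula
\[
\HK_\kappa(\delta_x,\nu)^2=1+\|\nu\|-2\Big(\int\Cos^2(|x-y|/\kappa)\diff\nu(y)\Big)^{1/2},
\]
see \cite[Section 4]{BMS}. Hence the objective in \eqref{eq:problem}, evaluated at $c_d\kappa^d\nu$, equals $1+c_d\kappa^d\,(E_\kappa(\nu)-\int f)$, where
\[
E_\kappa(\nu):=\int\big(\sqrt{k_\kappa*\nu}-\rho\big)^2=\|\nu\|-2\int\rho\sqrt{k_\kappa*\nu}+\int f .
\]

\begin{definition}[Normalized barycenter]
A \emph{barycenter at scale $\kappa$} is a minimizer $\nu_\kappa$ of $E_\kappa$ among the finite non-negative measures on $\R^d$. We set
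\[
u_\kappa=k_\kappa*\nu_\kappa,\qquad w_\kappa=\rho/\sqrt{u_\kappa},\qquad G_\kappa=1-k_\kappa*w_\kappa,
\]
with $w_\kappa=0$ on $\{\rho=0\}$.
\end{definition}
The dilation parameter of \cite{FMS} is $1/\kappa$. Barycenters need not be unique, and our statements about $\nu_\kappa$ hold for every choice.

\begin{proposition}\label{prop:basic}
Barycenters exist and have the following properties.
\begin{enumerate}[(i)]
\item $G_\kappa$ is continuous and non-negative, and vanishes on $\spt\nu_\kappa$.
\item $\nu_\kappa(A)\le\int_{A+B_{\kappa\pi/2}}f$ for every Borel set $A$.
\item $\|u_\kappa-f\|_{L^1}\le C E_\kappa(\nu_\kappa)^{1/2}\to0$. In particular $\nu_\kappa\rightharpoonup f\diff x$.
\item If $\rho$ vanishes outside a closed convex set $\Omega$, then $\spt\nu_\kappa\subset\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
A minimizing sequence has bounded mass, and its vague cluster points are minimizers by Fatou's lemma.

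\textbf{(i):} Comparison with $\nu_\kappa+\varepsilon\delta_y$ and monotone convergence give $(k_\kappa*w_\kappa)(y)\le1$. So $w_\kappa$ is locally integrable and $G_\kappa$ is continuous. Comparison with the multiples of $\nu_\kappa$ gives $\|\nu_\kappa\|=\int w_\kappa u_\kappa$, that is, $\int G_\kappa\diff\nu_\kappa=0$.

\textbf{(ii):} Let $\tilde u=k_\kappa*(\nu_\kappa|_A)\le u_\kappa$. By (i),
\[
\nu_\kappa(A)=\int w_\kappa\tilde u\le\int\rho\sqrt{\tilde u}\le\Big(\int_{A+B_{\kappa\pi/2}}f\Big)^{1/2}\nu_\kappa(A)^{1/2}.
\]

\textbf{(iii):} The inequality follows from Cauchy--Schwarz and $\|\nu_\kappa\|\le\int f$. Moreover $E_\kappa(\nu_\kappa)\le E_\kappa(f\diff x)\le\|k_\kappa*f-f\|_{L^1}\to0$.

\textbf{(iv):} Suppose $y\notin\Omega$ and $G_\kappa(y)=0$. The projection $y'$ of $y$ onto $\Omega$ is strictly closer than $y$ to every point of $\Omega$. So $G_\kappa(y')<0$, which contradicts (i).
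\end{proof}

\begin{remark}
Every finite measure $\mu\ge0$, $\mu\neq0$, is a multiple of a barycenter at scale $\kappa$ for the density $\rho$ proportional to $\sqrt{k_\kappa*\mu}$. So no structure theorem is possible without assumptions on $\rho$.
\end{remark}

\section{HK barycenter on the line: chain identities}\label{sec:chains}

In this section $d=1$, $J$ is a compact interval on which $\rho$ is positive and $C^3$, and $\kappa<|J|/\pi$. Constants may depend on $J$.

\subsection{Chords in the coordinate $z$}
Let $Z(a,b)=\int_a^bf$. For $a\le\xi\le b$ with $Z(a,b)>0$, the height of $f$ above its chord in the coordinate $z$ is
\[
e(a,\xi,b):=f(\xi)-\frac{Z(\xi,b)f(a)+Z(a,\xi)f(b)}{Z(a,b)}.
\]
For $a\le b$ in $J$ let $\sigma(a,b)$ be the mean of $f'$ over $[a,b]$ divided by the mean of $f$, with $\sigma(a,a)=f'(a)/f(a)$. This is the slope of the chord, and it is continuous in $(a,b)$. A direct computation gives
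\begin{equation}\label{eq:eD}
e(a,\xi,b)=\frac{Z(a,\xi)Z(\xi,b)}{Z(a,b)}\,D(a,\xi,b),\qquad D(a,\xi,b):=\sigma(a,\xi)-\sigma(\xi,b).
\end{equation}
Since $\mathrm df/\mathrm dz=f'/f$, the function $f$ is convex in $z$ if and only if $\log\rho$ is convex in $\xi$.

\subsection{Microscopic variables}
We magnify space by $1/\kappa$ and drop the index $\kappa$:
\[
\nu(A)=\kappa^{-1}\nu_\kappa(\kappa A),\quad p(x)=f(\kappa x),\quad u(x)=u_\kappa(\kappa x),\quad w(x)=w_\kappa(\kappa x),\quad G(y)=G_\kappa(\kappa y).
\]
This rescaling preserves the values of Lebesgue densities. We have $u=k*\nu$ and $G=1-k*w$, and Proposition \ref{prop:basic} gives
\begin{equation}\label{eq:apriori}
\sup_y\nu([y,y+\pi])\le C,\qquad \kappa\int_\R|u-p|=o(1).
\end{equation}
The kernel satisfies $k''+4k=\frac4\pi 1_{(-\pi/2,\pi/2)}$. Therefore $u$ is regular on bounded intervals, and
\begin{gather}
(u''+4u)(x)=\tfrac4\pi\,\nu\big((x-\hp,x+\hp]\big),\label{eq:window}\\
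Lu=\nu(\cdot+\hp)-\nu(\cdot-\hp),\qquad LG=w(\cdot-\hp)-w(\cdot+\hp).\label{eq:L}
\end{gather}
In particular $G\in C^2(\R)$. On $J/\kappa$ we set $v:=u/p=w^{-2}$.

\begin{lemma}\label{lem:bounds}
On $J/\kappa$ the functions $u,v,w$ are regular and take values in $[c,C]$. Their first two derivatives are bounded by $C$.
\end{lemma}
\begin{proof}
By \eqref{eq:apriori}, only the lower bound on $u$ needs proof. Up to a constant factor, $\sqrt{u(x)}$ is the $L^2(\nu)$ norm of $\Cos(x-\cdot)$, so $\sqrt u$ is $C$-Lipschitz. Every $x\in J/\kappa$ is an endpoint of a unit interval in $J/\kappa$. Hence
\[
1\ge(k*w)(x)\ge c\int_0^1\frac{\mathrm dt}{\sqrt{u(x)}+Ct},
\]
which bounds $u(x)$ from below.
\end{proof}

\subsection{Chains}
\begin{definition}[Chain]
A \emph{chain} of length $m\ge1$ with base point $s$ consists of nodes $y_j=s+j\pi$, $0\le j\le m+1$, and midpoints $x_i=y_i+\hp$, $0\le i\le m$. All midpoints are required to lie in the interior of $J/\kappa$. The nodes $y_1,\dots,y_m$ are called \emph{inner} nodes.
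\end{definition}
For fixed $m$, we regard $p_i=p(x_i)$, $u_i=u(x_i)$, $v_i=v(x_i)$, $w_i=w(x_i)$ and $G_j=G(y_j)$ as functions of $s$. Likewise $\mu_j=\nu(\cdot+j\pi)$ is a measure in the variable $s$. Then \eqref{eq:L} reads
\begin{equation}\label{eq:Lchain}
Lu_i=\mu_{i+1}-\mu_i,\qquad LG_j=w_{j-1}-w_j .
\end{equation}
We define
\begin{gather*}
P=\sum_{i=0}^mp_i,\qquad S=\sum_{i=0}^mu_i,\qquad \bar v=\frac SP,\qquad \theta_j=\frac1P\sum_{i<j}p_i,\\
U_j=\sum_{i<j}p_i(v_i-\bar v),\qquad
\beta_j=\frac\pi4\Big[\theta_j'\,(3S''+4S)+3\theta_j''S'+\theta_j'''S\Big].
\end{gather*}
Note that $U_0=U_{m+1}=0$ and
\begin{equation}\label{eq:Upairs}
U_j=\frac1P\sum_{i<j\le l}p_ip_l\,(v_i-v_l).
\end{equation}

\begin{lemma}[Chain identities]\label{lem:chain}
For $1\le j\le m$,
\begin{align}
\mu_j&=(1-\theta_j)\mu_0+\theta_j\mu_{m+1}+\beta_j\diff s+LU_j,\label{eq:chain}\\
U_j&=-\sum_{n=1}^m\Gamma_{jn}\,LG_n,\label{eq:green}
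\end{align}
where the $\Gamma_{jn}$ are positive Lipschitz functions of $s$. Moreover,
\begin{equation}\label{eq:coercive}
-\sum_{j=1}^mU_j\,LG_j\ge c\sum_{i=0}^m(v_i-\bar v)^2,\qquad \max_{1\le n\le m}|LG_n|\le C\max_{1\le j\le m}|U_j| .
\end{equation}
\end{lemma}
\begin{proof}
We have $U_j=\sum_{i<j}u_i-\theta_jS$ and $L(\theta_jS)=\theta_jLS+\beta_j$. So \eqref{eq:chain} follows by summing \eqref{eq:Lchain}.

Since $v=w^{-2}$, we have $v_n-v_{n-1}=q_nLG_n$ with $q_n=(w_{n-1}+w_n)/(w_{n-1}w_n)^2$. Inserting this into \eqref{eq:Upairs} gives \eqref{eq:green} with $\Gamma_{jn}=q_nP\,\theta_{\min\{j,n\}}(1-\theta_{\max\{j,n\}})$.

Finally, $U_{i+1}-U_i=p_i(v_i-\bar v)$. This gives the second inequality in \eqref{eq:coercive}. Summation by parts gives
\[
-\sum_jU_jLG_j=-\sum_ip_i(v_i-\bar v)\,w_i=\sum_ip_i(v_i-\bar v)\big(\bar v^{-1/2}-v_i^{-1/2}\big),
\]
and the first inequality follows from Lemma \ref{lem:bounds}.
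\end{proof}

If $G$ vanishes near all inner nodes, then $U_j=0$. Then \eqref{eq:chain} says that $\nu$ is an interpolation of its values at the two outer nodes, plus a bounded source $\beta_j$. We now compute this source.

\begin{lemma}[Source term]\label{lem:source}
Let $1\le j\le m$, $a=\kappa x_0$, $\xi=\kappa y_j$, $b=\kappa x_m$ and $\Lambda_j=\log\frac{\theta_j}{1-\theta_j}$. Uniformly over all chains and all $j$,
\begin{align}
\beta_j&=\tfrac\pi4\,\theta_j(1-\theta_j)\big[\Lambda_j'\,(3S''+4S)+O(\kappa^3mS)\big],\label{eq:beta1}\\
\beta_j&=\theta_j(1-\theta_j)\big[Z(a,b)\,D(a,\xi,b)+o(1)\big],\label{eq:beta2}\\
\beta_j&=e(a,\xi,b)+o(1).\label{eq:beta3}
\end{align}
If $\log\rho$ is affine on $J$, then $\beta_j=0$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Derivatives of $\theta_j$.}
Write $\Lambda_j=\log P_--\log P_+$ with $P_-=\sum_{i<j}p_i$ and $P_+=\sum_{i\ge j}p_i$. For $r\le3$, the quotient $P_\pm^{(r)}/P_\pm$ is $\kappa^r$ times a weighted mean of values of $f^{(r)}/f$ on $[a,b]$. These functions are bounded, and Lipschitz for $r\le2$. Since $b-a=\kappa\pi m\le C$, we obtain
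\[
|\Lambda_j'|\le C\kappa^2m,\qquad|\Lambda_j''|\le C\kappa^3m,\qquad|\Lambda_j'''|\le C\kappa^3.
\]
Differentiating $\theta_j'=\theta_j(1-\theta_j)\Lambda_j'$ yields $|\theta_j''|+|\theta_j'''|\le C\kappa^3m\,\theta_j(1-\theta_j)$. As $|S'|\le CS$, this proves \eqref{eq:beta1}. If $\log\rho$ is affine, then $\theta_j$ is constant and $\beta_j=0$.

\textbf{Step 2: The factor $3S''+4S$.}
Let $I=(y_0,y_{m+1}]$. The definition of $u$ and \eqref{eq:window} give $\pi S=\int_I(1-\cos2(y-s))\diff\nu(y)$ and $\pi(S''+4S)=4\nu(I)$. Convolution with $k$ fixes constants and multiplies $\cos2(\cdot-s)$ by $\frac12$. Using \eqref{eq:apriori} near the endpoints of $I$, we find
\[
\tfrac\pi4(3S''+4S)=\int_I\big(1+2\cos2(y-s)\big)\diff\nu(y)=\int_{x_0}^{x_m}\big(1+4\cos2(x-s)\big)u(x)\diff x+O(1).
\]
Replacing $u$ by $p$ costs $o(1/\kappa)$. After this replacement the oscillatory term is $O(1)$, by integration by parts. Hence $\frac\pi4\kappa\,(3S''+4S)=Z(a,b)+o(1)$.

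\textbf{Step 3: Conclusion.}
Comparing means over equally spaced points with integral means gives $\Lambda_j'=\kappa\,(D(a,\xi,b)+O(\kappa))$. Also $\kappa^3mS=O(\kappa)$. So \eqref{eq:beta2} follows from \eqref{eq:beta1} and Step 2. Finally, $\kappa\pi P_-=Z(a,\xi)+O(\kappa)$ and $\kappa\pi P_+=Z(\xi,b)+O(\kappa)$, and $(t_1,t_2)\mapsto t_1t_2/(t_1+t_2)$ is Lipschitz on $(0,\infty)^2$. Together with \eqref{eq:eD} this gives \eqref{eq:beta3}.
\end{proof}

\section{HK barycenter on the line: Lebesgue decomposition}\label{sec:decomposition}

\subsection{Main results}
We consider the following assumption.
\begin{enumerate}
\item[(A)] $\Omega\subset\R$ is a compact interval, $\rho$ is positive and $C^3$ on $\Omega$, and $\rho=0$ outside $\Omega$.
\end{enumerate}
Under (A), let $f_*$ be the largest function below $f$ on $\Omega$ that is convex in the coordinate $z$. It is continuous and positive, and
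\begin{equation}\label{eq:envelope}
f(\xi)-f_*(\xi)=\sup\{e(a,\xi,b)\mid a,b\in\Omega,\ a\le\xi\le b,\ a<b\}.
\end{equation}

\begin{theorem}[Lebesgue decomposition]\label{thm:main}
Assume \textnormal{(A)}.
\begin{enumerate}[(i)]
\item For $\kappa<|\Omega|/\pi$, every barycenter has the form $\nu_\kappa=\nu_\kappa^{\rm at}+g_\kappa\diff\xi$, where $\nu_\kappa^{\rm at}$ is purely atomic and $g_\kappa\in L^\infty(\Omega)$.
\item As $\kappa\to0$, $g_\kappa\to f-f_*$ in $L^\infty(\Omega)$ and $\nu_\kappa^{\rm at}\rightharpoonup f_*\diff\xi$.
\end{enumerate}
In particular, every compact subset of $\{f>f_*\}$ is contained in $\spt\nu_\kappa$ for small $\kappa$.
\end{theorem}

\begin{theorem}[Densities without jumps]\label{thm:line}
Let $\rho$ be bounded and continuous on $\R$, and $C^3$ on $\{\rho>0\}$. Then $\|\nu_\kappa-f\diff\xi\|\to0$ as $\kappa\to0$. Every compact subset of $\{\rho>0\}$ is contained in $\spt\nu_\kappa$ for small $\kappa$.
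\end{theorem}

We first bound the diffuse part from above, and then from below.

\subsection{Upper bound for the diffuse part}
In this subsection we assume (A), take $J=\Omega$ and $\kappa<|\Omega|/\pi$, and write $\Omega/\kappa=[y_-,y_+]$. We call $y$ a \emph{right accumulation point} if $\spt\nu$ meets $(y,y+\varepsilon)$ for every $\varepsilon>0$. By reflection, all statements about such points have a counterpart for left accumulation points.

\begin{lemma}\label{lem:acc}
Let $y$ be a right accumulation point. Then $y\pm\hp\in[y_-,y_+)$, $G(y)=G'(y)=G''(y)=0$, and $LG(y+t)=o(t^2)$ as $t\downarrow0$. Each of $v,v',v''$ has the same right limit at $y-\hp$ as at $y+\hp$.
\end{lemma}
\begin{proof}
The function $w$ is regular on $[y_-,y_+]$ and zero outside. By \eqref{eq:L}, $G'''$ is therefore regular on a right neighbourhood of $y$. So $G(y+t)$ is a polynomial of degree at most five plus $o(t^5)$, with coefficients given by the right limits of the derivatives. The zeros of $G$ accumulate at $y$ from the right, so this polynomial is zero. Hence $LG=w(\cdot-\hp)-w(\cdot+\hp)$ and its first two derivatives have right limit $0$ at $y$.

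The right limit of $w$ is positive precisely on $[y_-,y_+)$. So either both or none of the points $y\pm\hp$ lie in this interval. At least one does, because $y\in[y_-,y_+)$ and $y_+-y_->\pi$. The claim on $v$ follows from $v=w^{-2}$.
\end{proof}

\begin{proposition}\label{prop:upper}
The non-atomic part of $\nu_\kappa$ has a bounded density $g_\kappa$, and $g_\kappa\le f-f_*+o(1)$ almost everywhere on $\Omega$, with a uniform error term.
\end{proposition}
\begin{proof}
Let $N$ be the countable set of all translates by $\pi\Z$ of the atoms of $\nu$ and of the points $y_\pm+\hp$. For $m\ge1$ let
\[
A_m=\{s\notin N\mid s+j\pi\in\spt\nu\text{ for }1\le j\le m,\text{ but not for }j=0,m+1\}.
\]
Since $\spt\nu$ is compact, $\spt\nu\setminus N$ is the disjoint union of the Borel sets $A_m+j\pi$, $1\le j\le m$.

Let $s\in A_m$. The points $y_1,\dots,y_m$ belong to the support and are not atoms, so each is a left or right accumulation point. By Lemma \ref{lem:acc} and the choice of $N$, they are the inner nodes of a chain. By \eqref{eq:window}, $v''$ is continuous at its midpoints. So Lemma \ref{lem:acc} shows that $v_0,\dots,v_m$ agree to second order at $s$. By \eqref{eq:Upairs}, the function $U_j''+4U_j$ is continuous and zero at $s$.

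Lemma \ref{lem:BV} now gives $|LU_j|(A_m)=0$. Since also $\mu_0(A_m)=\mu_{m+1}(A_m)=0$, identity \eqref{eq:chain} reduces to $\mu_j=\beta_j\diff s$ on $A_m$. The claim follows from \eqref{eq:beta3} and \eqref{eq:envelope}.
\end{proof}

\subsection{Lower bound for the diffuse part}
The next result is local. We only assume that $\rho$ is a bounded density which is positive and $C^3$ on $J$.

\begin{proposition}[Melting]\label{prop:melt}
Let $a_0<b_0$ be interior points of $J$, and suppose that $D(a_0,\xi,b_0)>0$ for all $\xi\in[a_0,b_0]$. Then for small $\kappa$
\[
G_\kappa=0\quad\text{and}\quad\nu_\kappa\ge\big(e(a_0,\xi,b_0)-o(1)\big)\diff\xi\qquad\text{on }[a_0,b_0].
\]
\end{proposition}

We would like to test \eqref{eq:chain} with $G_j$ and integrate over one period in $s$. This leaves boundary terms, because increasing $s$ by $\pi$ moves the chain by one node. We therefore average over both ends of the chain. The resulting errors telescope, and they turn out to be of higher order than the quantity we control.

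\begin{proof}
\textbf{Step 1: Preparation.}
Constants may now depend on $a_0$ and $b_0$. By continuity of $D$ and \eqref{eq:beta2}, there is $\eta\in(0,1)$ with $[a_0-2\eta,b_0+2\eta]\subset J$ such that, for small $\kappa\le1$,
\begin{equation}\label{eq:betapos}
\beta_j\ge c\,\theta_j(1-\theta_j)\qquad\text{whenever }|\kappa x_0-a_0|\le2\eta\text{ and }|\kappa x_m-b_0|\le2\eta .
\end{equation}
Consider intervals $I=(A,B)$ with $(a_0,b_0)\subset\kappa I\subset(a_0-\eta,b_0+\eta)$. Let $I^+=(A-\hp,B+\hp)$ and
\[
V(I)=\min_{\tilde v\ \pi\text{-periodic}}\kappa\int_{I^+}(v-\tilde v)^2,\qquad M(I)=\kappa\int_IG,\qquad Q(I)=V(I)+M(I).
\]
The minimum is attained by taking the mean of $v$ on each residue class modulo $\pi$. All three quantities increase with $I$. Taking $\tilde v=1$, and using $G=k*(1-w)$ and \eqref{eq:apriori}, we get $Q(I)=o(1)$.

Let $h\in(0,1)$ and $\ell=h/\kappa$, and suppose that $I'=(A+2\ell,B-2\ell)$ is also such an interval. We will prove
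\begin{equation}\label{eq:cacc}
Q(I')\le Ch^{-7}\big(Q(I)^{3/2}+Q(I)^{8/7}\big).
\end{equation}

\textbf{Step 2: Averaged energy inequality.}
Choose smooth probability densities $\omega_-$ and $\omega_+$ with compact support in $(A,A+\ell)$ and $(B-\ell,B)$, such that
\[
|\omega_\pm^{(i)}|\le C\ell^{-i-1}\le C\kappa h^{-3}\qquad(0\le i\le2).
\]
Set $\varphi(y)=\int_{y-\pi}^y\omega_-$ and $\psi(y)=\int_y^{y+\pi}\omega_+$. The translates of $\varphi$ by $\pi\Z$ sum to one, and so do those of $\psi$. Give each chain the weight $\chi=\varphi(y_1)\psi(y_m)$. A chain of non-zero weight satisfies
\begin{equation}\label{eq:ends}
A<y_1,\qquad y_0<A+\ell,\qquad B-\ell<y_{m+1},\qquad y_m<B .
\end{equation}
In particular \eqref{eq:betapos} applies to it, and $c/\kappa\le m\le C/\kappa$.

Since $G_j\ge0$ and $G_j\mu_j=0$, testing \eqref{eq:chain} with $\chi G_j$ gives
\[
\int\chi G_j\beta_j\diff s\le-\int\chi G_j\diff(LU_j)=\int U_j\,L(\chi G_j)\diff s .
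\]
We expand $L(\chi G_j)$ and sum over $m$ and $j$. For $l,r\ge0$, let $U^{l,r}(y)$ be the value of $U_{l+1}$ for the chain with inner nodes $y-l\pi,\dots,y+r\pi$. Then
\begin{equation}\label{eq:energy}
\kappa\sum_m\int\chi\sum_{j=1}^m\big(-U_jLG_j+G_j\beta_j\big)\diff s\le\frac{\pi\kappa}4\int_I\big[T_1(3G''+4G)+3T_2G'+T_3G\big]\diff y,
\end{equation}
where
\[
T_q(y)=\sum_{l,r\ge0}U^{l,r}(y)\;\partial_y^q\big[\varphi(y-l\pi)\,\psi(y+r\pi)\big].
\]

\textbf{Step 3: The left side of \eqref{eq:energy}.}
In each residue class the weights sum to one. By \eqref{eq:ends}, the midpoints of every chain of non-zero weight include all points of their residue class in $(I')^+$. So by \eqref{eq:coercive} the first term contributes at least $cV(I')$.

The second term is non-negative. If $y_j\in I'$, then \eqref{eq:ends} gives $j\pi>\ell$ and $(m+1-j)\pi>\ell$. Hence $\theta_j(1-\theta_j)\ge ch$ and $\beta_j\ge ch$. The weights of the chains with a given inner node $y\in I'$ sum to one. So the second term contributes at least $chM(I')$, and the left side is at least $chQ(I')$.

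\textbf{Step 4: The functions $T_q$.}
Let $\tilde v$ attain the minimum in $V(I)$, and set
\[
\zeta=|v-\tilde v|\,1_{I^+},\qquad Y(y)=\kappa\sum_{n\in\Z}\zeta(y+\hp+n\pi).
\]
The function $Y$ is $\pi$-periodic, and $\int_0^\pi Y^2\le CV(I)$ by Cauchy--Schwarz. We claim that
\begin{equation}\label{eq:T}
|T_q|\le Ch^{-6}\,Y\qquad(q=1,2,3).
\end{equation}
Expand the derivative by the Leibniz rule. In each term at least one of the two factors is differentiated. By symmetry we may assume that $\varphi$ is differentiated $n\ge1$ times. Since $\varphi'=\omega_--\omega_-(\cdot-\pi)$, summation by parts gives, for fixed $r$,
\begin{equation}\label{eq:telescope}
\sum_{l\ge0}\varphi^{(n)}(y-l\pi)\,U^{l,r}=\sum_{l\ge0}\omega_-^{(n-1)}(y-l\pi)\,\big(U^{l,r}-U^{l-1,r}\big),\qquad U^{-1,r}:=0 .
\end{equation}
The chain $(l-1,r)$ arises from the chain $(l,r)$ by deleting the midpoint $x_0$. This changes the mean $\bar v$ by $-p_0(v_0-\bar v)/(P-p_0)$. In the notation of the longer chain we thus have, also for $l=0$,
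\[
U^{l,r}-U^{l-1,r}=p_0(v_0-\bar v)\Big(1-\frac{p_1+\dots+p_l}{P-p_0}\Big).
\]
As $\tilde v$ has the same value at all midpoints and $P\ge c/\kappa$, this is at most $C\zeta(y-l\pi-\hp)+CY(y)$ in absolute value. The sums over $l$ and over $r$ have at most $C/\kappa$ non-zero terms. So \eqref{eq:telescope} is bounded by $Ch^{-3}Y(y)$, and $\sum_r|\psi^{(q-n)}(y+r\pi)|\le Ch^{-3}$. This proves \eqref{eq:T}.

\textbf{Step 5: The right side of \eqref{eq:energy}.}
Partition $I$ into intervals $K$ with lengths in $[1,2]$. By \eqref{eq:T}, the right side is at most $Ch^{-6}V(I)^{1/2}\,\kappa\sum_K\|G\|_{H^2(K)}$. On each $K$ we have the Gagliardo--Nirenberg inequality $\|G\|_{H^2}\le C\|G\|_{L^1}^{2/7}\|G\|_{H^3}^{5/7}$, and $\|G\|_{H^3}\le C(\|G\|_{L^1}+\|LG\|_{L^2})$.

By \eqref{eq:L}, $|LG|\le C\zeta(\cdot-\hp)+C\zeta(\cdot+\hp)$ on $I$. Hence $\kappa\sum_K\|LG\|_{L^2(K)}\le CV(I)^{1/2}$. Since $G\ge0$, H\"older's inequality yields
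\[
\kappa\sum_K\|G\|_{H^2(K)}\le C\big(M(I)+M(I)^{2/7}V(I)^{5/14}\big).
\]
As $\frac12+\frac27+\frac5{14}=\frac87$, this and Step 3 prove \eqref{eq:cacc}.

\textbf{Step 6: Conclusion.}
We iterate in the manner of De Giorgi. Let $\kappa I_n=(a_0-2^{-n}\eta,\,b_0+2^{-n}\eta)$ and $Q_n=Q(I_n)$. For small $\kappa$ we have $Q_n\le Q_0\le1$, and \eqref{eq:cacc} with $h=2^{-n-2}\eta$ gives $Q_{n+1}\le C2^{7n}Q_n^{8/7}$. Once $\kappa$ is so small that $CQ_0^{1/7}\le2^{-49}$, induction gives $Q_n\le2^{-49n}Q_0$. Hence $G=0$ on $I_\infty=(a_0,b_0)/\kappa$.

Let $y\in I_\infty$ not be congruent modulo $\pi$ to an endpoint of $I_\infty$. Take the chain whose inner nodes are the points of $(y+\pi\Z)\cap I_\infty$, with $y=y_j$. By \eqref{eq:green}, $U_j=0$ near its base point, and there \eqref{eq:chain} gives $\mu_j\ge\beta_j\diff s$. By \eqref{eq:beta3} and uniform continuity of $e$, we have $\beta_j=e(a_0,\kappa y,b_0)+o(1)$.
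\end{proof}

\begin{corollary}\label{cor:lower}
Let $\rho$ be continuous on $[a,b]$ and $C^3$ on $(a,b)\cap\{\rho>0\}$, and let $Z(a,b)>0$. For every $\varepsilon>0$ and all small $\kappa$,
\[
\nu_\kappa\ge\big(e(a,\xi,b)-\varepsilon\big)_+\diff\xi\qquad\text{on }[a,b].
\]
\end{corollary}
\begin{proof}
The function $e=e(a,\cdot,b)$ is continuous, vanishes at $a$ and $b$, and satisfies $e\le f$. So $\rho$ is positive and $C^3$ on the open set $\{e>0\}$. By Sard's theorem, $e$ has a regular value $\tau\in(0,\varepsilon/2)$. Then $\{e\ge\tau\}$ is a finite union of disjoint intervals $[a_0,b_0]$, with $e>\tau$ inside and $e'(a_0)>0>e'(b_0)$.

On each of them $e(a_0,\cdot,b_0)=e-\tau$, because both sides vanish at the endpoints and differ from $f$ by an affine function of $z$. By \eqref{eq:eD}, $D(a_0,\cdot,b_0)$ is positive inside and equals $|e'|/f>0$ at the endpoints. So Proposition \ref{prop:melt} applies to each interval.
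\end{proof}

\subsection{Proofs of the main results and examples}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:upper} gives (i) and the upper bound for $g_\kappa$. The functions $e(a,\cdot,b)_+$, extended by zero outside $[a,b]$, are continuous on $\Omega$. Their supremum is the continuous function $f-f_*$. Given $\varepsilon>0$, by compactness the maximum of finitely many of them exceeds $f-f_*-\varepsilon$. So Corollary \ref{cor:lower} gives $g_\kappa\ge f-f_*-2\varepsilon$ almost everywhere for small $\kappa$. The convergence of $\nu_\kappa^{\rm at}$ now follows from Proposition \ref{prop:basic}\,(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Let $\varepsilon,R>0$. Since $f$ is integrable, there are $a<-R$ and $b>R$ with $f(a),f(b)<\varepsilon$ and $Z(a,b)>0$. Then $e(a,\cdot,b)\ge f-\varepsilon$ on $[a,b]$. By Corollary \ref{cor:lower}, $\nu_\kappa\ge\tilde f\diff\xi$ for small $\kappa$, where $\tilde f=(f-2\varepsilon)_+1_{[-R,R]}$. This proves the claim on the support. Since $\|\nu_\kappa\|\le\int f$, it also gives $\|\nu_\kappa-f\diff\xi\|\le2\int(f-\tilde f)$, which tends to zero as $\varepsilon\to0$ and $R\to\infty$.
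\end{proof}

\begin{example}[Truncated Gaussian]
Let $\rho$ be proportional to $\exp(-\xi^2/2)$ on $[-R,R]$. Then $f$ is concave in $z$, and $f_*$ is the constant $f(R)$. In the limit the atomic mass is spread uniformly over the interval. Its share of the total mass is
\[
\frac{2R\exp(-R^2)}{\int_{-R}^R\exp(-\xi^2)\diff\xi},
\]
which is about $0.49$ for $R=1$.
\end{example}

\begin{example}[Gaussian mixtures]
Theorem \ref{thm:line} applies to every Gaussian mixture on $\R$. As $\kappa\to0$, the share of the mass in atoms tends to zero, and one connected component of $\spt\nu_\kappa$ carries a share tending to one. This holds however far apart the Gaussians are.
\end{example}

\section{HK barycenter on the line: finite support}\label{sec:finite}

Throughout this section we assume (A) and take $J=\Omega$.

\begin{definition}[Solid point]
A point $\xi_0\in\Omega$ is \emph{solid} if $(\log\rho)''(\xi_0)>0$ and $D(a,\xi_0,b)<0$ for all $a\le\xi_0\le b$ in $\Omega$ with $a<b$.
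\end{definition}
The second condition means that, in the coordinate $z$, the tangent at $\xi_0$ lies strictly below the rest of the graph of $f$.

\begin{theorem}[Finite support]\label{thm:finite}
Assume \textnormal{(A)}.
\begin{enumerate}[(i)]
\item Let $\log\rho$ be affine on $\Omega$. For $\kappa<|\Omega|/\pi$ every barycenter is finitely supported, and for every $\kappa>0$ at least one is.
\item Every solid point has a neighbourhood which, for all small $\kappa$, contains only finitely many points of $\spt\nu_\kappa$. If $(\log\rho)''>0$ on $\Omega$, every barycenter is finitely supported for small $\kappa$.
\item If $\log\rho$ is not convex on $\Omega$, every barycenter has a non-zero absolutely continuous part for small $\kappa$.
\end{enumerate}
\end{theorem}

Let $\kappa<|\Omega|/\pi$. Every right accumulation point belongs to a maximal progression $s_0+\pi,\dots,s_0+m\pi$ of right accumulation points, which we call a \emph{run}. By Lemma \ref{lem:acc}, the chain of length $m$ with base point $s$ is defined for $s$ in a right neighbourhood of $s_0$.

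\begin{lemma}[Sign obstruction]\label{lem:sign}
For a run, neither of the following can hold on a right neighbourhood of $s_0$:
\begin{enumerate}[(a)]
\item $\beta_j=0$ for all $1\le j\le m$;
\item $\beta_j$ is bounded above by a negative constant for some $1\le j\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $\kappa$ is fixed, and the Landau symbols refer to $t=s-s_0\downarrow0$. By maximality of the run, $\mu_0=\mu_{m+1}=0$ for small $t>0$. So $LU_j=\mu_j-\beta_j\diff s$ by \eqref{eq:chain}. By Lemma \ref{lem:acc} and \eqref{eq:Upairs}, formula \eqref{eq:duhamel} applies to $U_j$. Since $\mu_j$ charges every interval $(s_0,s)$, in case (a) we get $U_j>0$ for all $j$ and small $t$. In case (b) we get $U_j\ge\gamma t^3$ for the given $j$ and some $\gamma>0$.

We now freeze the coefficients in \eqref{eq:green}. The functions $\Phi_j=\sum_n\Gamma_{jn}(s_0+)\,G_n$ are non-negative and vanish to second order at $s_0$. They satisfy
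\[
L\Phi_j=-U_j+O\big(t\max_n|LG_n|\big).
\]
In case (a) let $\Phi=\sum_j\Phi_j$. By \eqref{eq:coercive}, $L\Phi=-(1+O(t))\sum_jU_j$. In case (b) let $\Phi=\Phi_j$. By Lemma \ref{lem:acc}, $L\Phi\le-\gamma t^3+o(t^3)$. In both cases $L\Phi<0$ for small $t$. Then \eqref{eq:duhamel} gives $\Phi<0$, a contradiction.
\end{proof}

For short runs, \eqref{eq:beta2} does not determine the sign of $\beta_j$. We use \eqref{eq:beta1} instead, and this requires the sign of $3S''+4S$.

\begin{lemma}\label{lem:curv}
There is $c>0$ such that, for small $\kappa$, every right accumulation point $y$ satisfies $(3u''+4u)(y\pm\hp)\ge c$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Compactness.}
Suppose not. Then there are $\kappa\to0$ and right accumulation points $y$ such that one of the two values has a limit $\le0$. Let $\alpha^\pm$ be the restriction of $\frac2\pi\nu(\cdot+y\pm\hp)$ to $(-\hp,\hp]$. At the points $y\pm\hp$ we have
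\[
u=\int\cos^2\tau\diff\alpha^\pm,\qquad u'=\int\sin2\tau\diff\alpha^\pm,\qquad 3u''+4u=\int(6\sin^2\tau-2\cos^2\tau)\diff\alpha^\pm .
\]
By Lemma \ref{lem:acc} and $u=pv$, the values at the two points differ by $O(\kappa)$. For $t\in[0,\pi]$, the function $F(t)=u(y-\hp+t)\ge c$ is given by
\begin{equation}\label{eq:F}
F(t)=\int\big(\cos(t-\tau)\big)_+^2\diff\alpha^-(\tau)+\int\big(\cos(t-\tau)\big)_-^2\diff\alpha^+(\tau).
\end{equation}
The conditions $G'(y)=G''(y)=0$ say that $w(y-\hp+t)$ is orthogonal to $\cos2t$ and $\sin2t$ on $[0,\pi]$.

Along a subsequence, $\alpha^\pm$ converge weakly on $[-\hp,\hp]$, $F$ converges uniformly, and $p(y+\cdot)$ converges on $[-\hp,\hp]$ to a positive constant. We keep the notation for the limits and multiply $\alpha^\pm$ and $F$ by a common factor. Then \eqref{eq:F} still holds, $F^{-1/2}$ is orthogonal to $\cos2t$ and $\sin2t$, and for some $\lambda\in\R$
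\[
\int\cos^2\tau\diff\alpha^\pm=1,\qquad\int\sin\tau\cos\tau\diff\alpha^\pm=\lambda,\qquad\int\sin^2\tau\diff\alpha^\pm\le\tfrac13 .
\]

\textbf{Step 2: Pointwise bounds.}
Let $H(t)=\cos t+\lambda\sin t$ and $W(\tau)=\sin\tau-\lambda\cos\tau$. Then
\[
\cos(t-\tau)=H(t)\cos\tau+W(\tau)\sin t,\qquad\int W\cos\tau\diff\alpha^\pm=0,\qquad\int W^2\diff\alpha^\pm\le\tfrac13 .
\]
Suppose $H(t)\ge0$, and recall that $\cos\tau\ge0$. The first integral in \eqref{eq:F} is at most $H^2+\frac13$. By Cauchy--Schwarz it is at least $\big(\int(\cos(t-\tau))_+\cos\tau\diff\alpha^-\big)^2\ge H^2$. The second integral is at most $\frac13$, since $(\cos(t-\tau))_-\le|W(\tau)|$. For $H(t)\le0$ the two integrals exchange their roles.

Hence $H^2\le F\le H^2+\frac23$. Write $H(t)=R\cos\vartheta$ with $R\ge1$ and $\vartheta=t-t_0$. Then
\[
\cos^2\vartheta\le F/R^2\le\cos^2\vartheta+\tfrac23 .
\]

\textbf{Step 3: Contradiction.}
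These bounds are $\pi$-periodic. On $[\frac\pi4,\frac{3\pi}4]$, $|\cos2\vartheta|\diff\vartheta$ is a probability measure under which $\cos^2\vartheta$ has mean $\frac12-\frac\pi8$. By Jensen's inequality,
\begin{align*}
0=\int_0^\pi\frac{R\cos2\vartheta}{\sqrt F}\diff t
&\le\int_{-\pi/4}^{\pi/4}\frac{\cos2\vartheta}{\cos\vartheta}\diff\vartheta-\int_{\pi/4}^{3\pi/4}\frac{|\cos2\vartheta|}{(\cos^2\vartheta+\frac23)^{1/2}}\diff\vartheta\\
&\le2\sqrt2-2\log(1+\sqrt2)-\big(\tfrac76-\tfrac\pi8\big)^{-1/2}<1.07-1.13<0. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
\textbf{(i):} For $\kappa<|\Omega|/\pi$, Lemmas \ref{lem:source} and \ref{lem:sign} exclude right accumulation points, and by reflection left ones. So the compact set $\spt\nu$ is finite.

Now let $y_+-y_-\le\pi$ and $K=[y_+-\hp,\,y_-+\hp]$. For fixed $\kappa$, the proof of Lemma \ref{lem:bounds}, with a shorter interval of integration, still shows that $w$ is positive and regular on $[y_-,y_+]$. As in Lemma \ref{lem:acc}, at a right accumulation point $y$ either both or none of $y\pm\hp$ lie in $[y_-,y_+)$. Now only the second case is possible, so $y\in[y_+-\hp,\,y_-+\hp)$. Together with the reflected statement, this shows that $\spt\nu\setminus K$ is finite.

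By Carath\'eodory's theorem, $\nu|_K$ can be replaced by a finitely supported non-negative measure on $K$ with the same integrals of $1$, $\cos2y$ and $\sin2y$. This changes neither $\|\nu\|$ nor $u$ on $[y_-,y_+]$, so the result is again a barycenter.

\textbf{(ii):} Let $\xi_0$ be solid. Choose $r>0$ with $(\log f)''\ge c$ on $\Omega\cap[\xi_0-2r,\xi_0+2r]$. By compactness there is $r'\in(0,r)$ such that $D(a,\xi,b)\le-c$ whenever $|\xi-\xi_0|\le r'$, $a\le\xi\le b$ and $b-a\ge r$. Suppose that $\kappa$ is small and that the $j$-th point $y_j$ of a run satisfies $|\kappa y_j-\xi_0|\le r'$.

If $\kappa\pi m\ge r$, then \eqref{eq:beta2} puts us in case (b) of Lemma \ref{lem:sign}. If $\kappa\pi m<r$, then on a right neighbourhood of $s_0$
\[
\Lambda_j'=\kappa\,\frac{\sum_{i<j\le l}p_ip_l\,\big[(\log f)'(\kappa x_i)-(\log f)'(\kappa x_l)\big]}{\sum_{i<j\le l}p_ip_l}\le-c\kappa^2m,
\]
because the $p_i$ are comparable and the mean of $l-i$ over these pairs is $(m+1)/2$. Lemma \ref{lem:curv} and right-continuity give $3S''+4S\ge cS$ on such a neighbourhood. By \eqref{eq:beta1},
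\[
\beta_j\le\theta_j(1-\theta_j)\,\kappa^2mS\,(-c+C\kappa),
\]
and we are again in case (b). So both alternatives are impossible, and by reflection $\spt\nu_\kappa$ has no accumulation point in $[\xi_0-r',\xi_0+r']$. If $(\log\rho)''>0$ on $\Omega$, then all points are solid, and finitely many such neighbourhoods cover $\Omega$.

\textbf{(iii):} In this case $f\ne f_*$, and the claim follows from Theorem \ref{thm:main}.
\end{proof}

\begin{example}[Coexistence]
Let $\Omega=[-1,1]$ and $0<r<1$. Suppose that $f$ is even, attains its minimum exactly at $\pm r$, and satisfies $(\log f)''>0$ on $[r,1]$. Then $f_*=f(r)$ on $[-r,r]$, and all points with $|\xi|>r$ are solid. For any small $\varepsilon>0$ and all small $\kappa$, the support of $\nu_\kappa$ contains $[-r+\varepsilon,r-\varepsilon]$ and has only finitely many points with $|\xi|\ge r+\varepsilon$.
\end{example}

\section{HK barycenter in higher dimensions}\label{sec:higher}

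On the line, $k*\mu$ is constant for the lattice $\mu=\sum_{n\in\Z}\delta_{n\pi/2}$. For $d\ge2$ no measure with an atom has this property, and this excludes clusters at scale $\kappa$ for every bounded density.

\begin{theorem}[No clusters at scale $\kappa$]\label{thm:nocluster}
Let $d\ge2$ and let $\rho$ be a bounded density. Let $A_\kappa$ be a union of at most $N\kappa^{-d}$ balls of radius $r_\kappa=o(\kappa)$, with $N$ fixed. Then $\nu_\kappa(A_\kappa)\to0$. In particular $\kappa^d\,\#\spt\nu_\kappa\to\infty$.
\end{theorem}
\begin{proof}
\textbf{Step 1: Blow-up.}
Suppose $\nu_\kappa(A_\kappa)\ge2\varepsilon>0$ along a sequence $\kappa\to0$. Call one of the balls heavy if its mass is at least $\varepsilon\kappa^d/N$. The union of the heavy balls has mass at least $\varepsilon$. By Proposition \ref{prop:basic}\,(ii), balls of radius $3\kappa$ have mass at most $C\kappa^d$. So a maximal $2\kappa$-separated set of centers of heavy balls has at least $c\varepsilon\kappa^{-d}$ elements. The set $H_\kappa$ of points within distance $\kappa$ of such a center therefore has volume at least $c\varepsilon$.

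By Proposition \ref{prop:basic}\,(iii) and continuity of translations in $L^1$, the function
\[
\xi\mapsto\int\exp(-|x|)\,\big|u_\kappa(\xi+\kappa x)-f(\xi)\big|\diff x
\]
tends to zero in $L^1(\R^d)$. So it tends to zero at suitable points $\xi_\kappa\in H_\kappa$. Along a subsequence, $f(\xi_\kappa)$ converges, and the measures $\kappa^{-d}\nu_\kappa(\xi_\kappa+\kappa\,\cdot)$ converge vaguely to a locally finite measure $\mu$. Then $k*\mu$ is constant. Since $r_\kappa=o(\kappa)$, $\mu$ has an atom $y_0$ in the closed unit ball.

\textbf{Step 2: Contradiction.}
The kernel $k$ is $C^{1,1}$. Its Laplacian is smooth on either side of the sphere $\Sigma=\partial B_{\pi/2}$ and jumps by $2/c_d$ across it. Hence $\partial_1\Delta k$ is the sum of a bounded, compactly supported function and a non-zero measure $\tau$ with bounded density with respect to surface measure on $\Sigma$. Since $(\partial_1\Delta k)*\mu=0$, the measure $\tau*\mu$ is absolutely continuous.

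For $d\ge2$, distinct translates of $\Sigma$ meet in a set of zero surface measure. So the restriction of $\tau*\mu$ to the Lebesgue null set $y_0+\Sigma$ equals $\mu(\{y_0\})\,\tau(\cdot-y_0)\ne0$, a contradiction. The last claim follows because $\|\nu_\kappa\|\to\int f>0$.
\end{proof}

For smooth, decaying densities much more is true. The proof uses corrected mixing densities, as in the approximation theory of mixtures \cite{KRV}, and division by a slowly decreasing Fourier transform in the sense of Ehrenpreis \cite{Ehrenpreis}.

\begin{theorem}[Equidistribution]\label{thm:equi}
Let $d\ge1$. Let $\rho\in C^\infty(\R^d)$ decay faster than every power of $|x|$, and assume $|\partial^\alpha\rho|\le C_{\alpha,\varepsilon}\,\rho^{1-\varepsilon}$ for all $\alpha$ and all $\varepsilon\in(0,1)$. Then for every $N\in\N$ there is $C_N$ such that
\[
\Big|\nu_\kappa(B)-\int_Bf\Big|\le C_N\big(\kappa^2|B|+\kappa^N\big)
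\]
for all $\kappa\le1$ and all balls $B$ of radius at most $1$. In particular, the largest mass of an atom is $O(\kappa^N)$ for every $N$. The assumptions hold for all Gaussian mixtures.
\end{theorem}
\begin{proof}
The assumptions hold for a Gaussian and are stable under finite sums. They pass from $\rho$ to $f$, which is therefore a Schwartz function.

\textbf{Step 1: Lower bound for $\hat k$.}
Write $\hat k(\omega)=b(|\omega|)$. The entire function $b$ is the Fourier transform of a one-dimensional marginal of $k$. This marginal is $(\frac{\pi^2}4-t^2)_+^{(d+3)/2}$ times a smooth, even, positive function on $[-\hp,\hp]$. With $s=(d+5)/2$, the endpoint expansion of Fourier integrals \cite[Section 2.8]{Erdelyi} gives, for $i=0,1,2$ and some $\gamma\ne0$,
\[
b^{(i)}(r)=\gamma\,(\hp)^i\,r^{-s}\Big(\cos\big(\hp(r-s+i)\big)+O(1/r)\Big)\qquad(r\to\infty).
\]
So $|b|+|b'|\ge cr^{-s}$ and $|b''|\le Cr^{-s}$ for large $r$. On a bounded interval, $b$ has finitely many zeros, each of finite order. Hence there is $q=q(d)$ such that
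\begin{equation}\label{eq:slow}
\max_{|\omega'-\omega|\le h}|\hat k(\omega')|\ge c\,h^q(1+|\omega|)^{-q}\qquad(\omega\in\R^d,\ 0<h\le1).
\end{equation}

\textbf{Step 2: A competitor.}
Set $M=N(d+2)$ and fix an integer $n\ge M+q(2M+1)$. Constants may now depend on $N$. Let $P$ be the Taylor polynomial of $1/\hat k$ at $0$ of order $2n-1$. It is even, and $P(0)=1$. Define $f_\kappa$ by $\hat f_\kappa(\omega)=P(\kappa\omega)\hat f(\omega)$. The function $(\hat kP-1)(\kappa\omega)\hat f(\omega)$ is $O(\kappa^{2n})$ in every Schwartz seminorm. Hence $\|k_\kappa*f_\kappa-f\|_{L^1}\le C\kappa^{2n}$.

By assumption, $|f_\kappa-f|\le C\kappa^2f^{1-1/(4n)}$. Where $f_\kappa<0$, this implies $f^{1/4}\le C\kappa^{2n}$, and thus $|f_\kappa|\le Cf^{3/4}\le C\kappa^{2n}\rho$. So $\|(f_\kappa)_-\|_{L^1}\le C\kappa^{2n}$, and
\[
E_\kappa(\nu_\kappa)\le\|k_\kappa*(f_\kappa)_+-f\|_{L^1}\le C\kappa^{2n}.
\]
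By Proposition \ref{prop:basic}\,(iii), the signed measure $\mu=\nu_\kappa-f_\kappa\diff x$ satisfies $\|k_\kappa*\mu\|_{L^1}\le C\kappa^n$. Therefore $|\hat k(\kappa\omega)\hat\mu(\omega)|\le C\kappa^n$ for all $\omega$.

\textbf{Step 3: Division.}
By Proposition \ref{prop:basic}\,(ii), $\int(1+|x|)\diff|\mu|\le C$. So $\hat\mu$ is bounded and Lipschitz, uniformly in $\kappa$. Let $|\omega|\le\kappa^{-M}$. By \eqref{eq:slow} there is $\omega'$ with $|\omega'-\omega|\le\kappa^M$ and $|\hat k(\kappa\omega')|\ge c\kappa^{q(2M+1)}$. Then $|\hat\mu(\omega')|\le C\kappa^M$, and so $|\hat\mu(\omega)|\le C\kappa^M$.

Mollifying indicator functions of concentric balls at scale $\kappa^N$, we find smooth $\varphi_1\le1_B\le\varphi_2$ with
\[
\int(\varphi_2-\varphi_1)\le C\kappa^N,\qquad|\hat\varphi_i(\omega)|\le C(1+\kappa^N|\omega|)^{-d-1}.
\]
Splitting the Fourier integral at $|\omega|=\kappa^{-M}$ gives $|\int\varphi_i\diff\mu|\le C\kappa^{M-N(d+1)}=C\kappa^N$. Since $\nu_\kappa\ge0$ and $f_\kappa$ is bounded, $|\nu_\kappa(B)-\int_Bf_\kappa|\le C\kappa^N$. Finally $|f_\kappa-f|\le C\kappa^2$.
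\end{proof}

\section{Conclusion}
For a smooth positive density on a compact interval, a convex envelope decides how much of the barycenter lies in atoms at fine scales. Up to degenerate cases, log-convexity decides whether the support is finite. A density with a strict interior local maximum is never log-convex, so the densities for which one would want a clustering always develop a diffuse phase. In higher dimensions no bounded density is quantized at scale $\kappa$ as $\kappa\to0$.

Several questions remain open. Theorem \ref{thm:finite} gives no bound on the number of atoms; is it of order $1/\kappa$ for the uniform distribution? We do not control components of the support with small mass, so the question of \cite{FMS} on the monotonicity of the number of components is not decided here. Finally, for $d\ge2$ our results do not exclude a very large finite number of atoms. Does the barycenter of a planar Gaussian mixture have an absolutely continuous part at small scales?

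\end{document}
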